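# When Can an Ensemble of Treatment Effect Models Beat Its Best Member?

Claude

*Autonomous unpublished manuscript*

## Abstract

Han and Wu (2022) observed that stacking treatment effect models usually beats an oracle that selects the best one, and proved that it is asymptotically no worse. We ask when a strict win in expected squared error can be guaranteed. Consider a fixed library of $K\ge 64$ bounded models and a Bernoulli($p$) experiment with $n$ units and bounded outcomes, and suppose $N=np(1-p)\ge\log K$. Let $G$ be the advantage of the best convex combination over the best single model. We prove that no estimator can guarantee a win unless $G$ is at least of order
$$\sqrt{N^{-1}\log(1+K\log K/N)}.$$
This order is attained when $K\log K\le N$, and for every $K$ when the Gram matrix of the library is known. Nonnegative weights, which causal stacking and R-stacking both impose, are much more costly. For $K\le\sqrt N$ they require $G\gtrsim K/(N\log K)$, while signed weights need only $G\gtrsim\sqrt K\log K/N$.

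## 1 Introduction

An analyst estimating a conditional average treatment effect (CATE) function usually has many fitted models to choose from. Han and Wu (2022) recommend combining them by *causal stacking*, which fits convex weights on held-out experimental data. Their evidence is a comparison with an oracle that selects one model using the true treatment effects. Stacking won on 81% to 95% of their datasets, depending on the design.

Their theorem gives a weaker conclusion: stacking loses to the best model by at most $O(\sqrt{\log K/n})$. Lan and Syrgkanis (2024) obtained the optimal remainder $O(\log K/n)$ with a different ensemble, but this bound does not promise a win either. Existing aggregation bounds promise one when the gain $G$ from ensembling exceeds the error of learning the best convex weights, which is $K/n$ for small libraries.

We show that winning is easier than learning the weights, and we give lower bounds on how much easier it can be. A step of length $\eta$ in a noisy but unbiased direction gains about $\eta G$ and costs about $\eta^2K/n$. The net gain must cover the cost $\log K/n$ of not knowing the best model. For $K\log K\lesssim n$ this gives the threshold $\sqrt{K\log K}/n$, and we prove that no estimator does better.

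The step can make some weights negative, and our second lower bound shows that this matters. Han and Wu impose nonnegativity for interpretability and ease of analysis. Under that constraint, for fixed $p$, no method can improve on the threshold of causal stacking by more than a factor of order $\log K$.

## 2 Formal Problem Statement

### 2.1 The potential outcomes framework

A unit has features $X$ and potential outcomes $Y_0,Y_1\in[0,1]$. The CATE function is $\tau(x)=\mathbb E[Y_1-Y_0\mid X=x]$. The risk of a model $f$ is $R(f)=\mathbb E(f(X)-\tau(X))^2$.

### 2.2 Assumptions on the randomized experiment

We observe $n$ independent copies of $(X,Y,Z)$. Here $Z\sim\text{Bernoulli}(p)$ is independent of $(X,Y_0,Y_1)$, the probability $p$ is known, and $Y=Y_Z$. Put $q=p(1-p)$ and $N=nq$. The pseudo-outcome $U=(Z-p)Y/q$ satisfies
$$\mathbb E[U\mid X]=\tau(X),\qquad \mathbb E[U^2\mid X]\le 1/q. \tag{1}$$

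The library $f_1,\dots,f_K$ consists of fixed functions with values in $[-1,1]$. All data used to combine them, including data used for regression adjustment, are counted in $n$. **Throughout, $K\ge64$ and $N\ge\log K$.** The letters $c$ and $C$ denote positive universal constants.

### 2.3 The estimation problem

Write $\phi=(f_1,\dots,f_K)^\top$, $f_w=w^\top\phi$ and $\Sigma=\mathbb E[\phi(X)\phi(X)^\top]$. Let $w^*$ minimize $R(f_w)$ over the probability simplex, and define
$$R_{\rm sel}=\min_kR(f_k),\qquad R_{\rm cvx}=R(f_{w^*}),\qquad G=R_{\rm sel}-R_{\rm cvx}.$$

An *estimator* $\hat\tau$ is any function computed from the data and the library, possibly with randomization. It is a *signed ensemble* if it has the form $f_{\hat w}$ with $\hat w\in\mathbb R^K$. It is a *nonnegative ensemble* if also $\hat w\ge0$, whatever the sum of the weights. We say that $\hat\tau$ *beats the oracle* if $\mathbb ER(\hat\tau)<R_{\rm sel}$, and *loses to the oracle* if $\mathbb ER(\hat\tau)>R_{\rm sel}$.

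Our rates use the function
$$\psi(t)=\sqrt{\frac1N\log\Big(1+\frac{t^2}{N}\Big)}.$$
We always have $\psi(t)\le t/N$, and $\psi(t)\asymp t/N$ for $t\le\sqrt N$. The value $\psi(K)$ is the classical rate of convex aggregation at sample size $N$.

## 3 Our Proposal

### 3.1 The small-step algorithm

To show that our first lower bound is sharp, we need an estimator that attains it. Its building block is the *progressive mixture* of $K$ functions $g_k$, bounded by 2, on $m$ observations. Using the R-loss $\ell_i(g)=(Y_i-(Z_i-p)g(X_i))^2$ of Nie and Wager (2021), form the probability vectors
$$\pi_t(k)\propto\exp\Big(-\tfrac1{18}\sum_{i\le t}\ell_i(g_k)\Big),\qquad t=0,\dots,m.$$
The progressive mixture weights the $g_k$ by the average of these $m+1$ vectors.

> **Algorithm 1: Small-step stacking**
>
> **Input:** the data, the library and a step size $\eta\in(0,1/8]$. Form four disjoint folds of size $m=\lfloor n/4\rfloor$.
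>
> 1. On fold 1, compute the progressive mixture $\hat f=f_{\hat w}$ of the library.
> 2. On fold 2, compute $\hat\Sigma=\frac1m\sum_i\phi(X_i)\phi(X_i)^\top$. Set $\lambda=K/m$ and $M=(\hat\Sigma+\lambda I)^{-1}$.
> 3. On fold 3, compute $\hat b=\frac1m\sum_i(U_i-\hat f(X_i))\phi(X_i)$. Set $g_0=\hat f+2\eta f_{M\hat b}$.
> 4. For $k=1,\dots,K$, let $g_k$ be $\hat f+2\eta\lambda f_{M(e_k-\hat w)}$ truncated to $[-2,2]$, where $e_k$ is the $k$th unit vector. On fold 4, compute the progressive mixture $\bar g$ of $g_1,\dots,g_K$.
>
> **Output:** $\hat\tau=(g_0+\bar g)/2$.

Step 3 moves a short distance along a ridge regression of the residuals. Step 4 recovers the part of the gain that the ridge penalty suppresses.

### 3.2 Practical recommendations

- **Step size.** For $K\log K\le N$, the choice $\eta=\frac18\sqrt{\log K/K}$ attains the optimal threshold. It does not depend on $G$.
- **Linear output.** If $\eta\le(8K)^{-1/2}$, the truncation is never active and the output is a signed ensemble.

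## 4 Related Work

Tsybakov (2003) identified the optimal remainders for competing with $R_{\rm sel}$ and with $R_{\rm cvx}$. The first is attained by progressive mixtures (Juditsky, Rigollet and Tsybakov, 2008) and by Q-aggregation (Lecué and Rigollet, 2014), which Lan and Syrgkanis (2024) extended to treatment effects. The second is attained by least squares on the simplex (Lecué, 2013). Mixing two such estimators and using convexity captures a fraction $\eta$ of $G$ at an extra cost of order $\eta\psi(K)$. Our bounds replace this cost by $\eta\psi(\eta K)$.

Nonnegative stacking weights were advocated by Breiman (1996). Chen, Klusowski and Tan (2023) proved a strict improvement from stacking nested least squares fits. Their comparator is a model chosen from the data by a criterion such as AIC. Ours is the true best member of an arbitrary library.

The closest analogues of our results are in testing. In $K$ Gaussian dimensions, a signal of squared norm about $\sqrt K/n$ can be detected (Baraud, 2002), and Kong and Valiant (2018) found a similar saving for estimating explained variance. Blanchard, Carpentier and Gutzeit (2018) showed that the saving disappears, up to logarithms, when the null hypothesis is an orthant. Here the task is to produce a better model, and the best candidate is unknown.

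Several of our tools are borrowed. The benefit of a short step along an unbiased estimate goes back to James and Stein (1961). Algorithm 1 separates dense and sparse parts, as do Chernozhukov, Hansen and Liao (2017), and its analysis uses the leave-one-out technique of Mourtada and Rosasco (2022). For large libraries we use sample cloning (Nemirovski, 2000) and an auxiliary Gaussian-to-Poisson comparison based on the Fock space isometry (Last and Penrose, 2011).

## 5 Theoretical Analysis

Our first result limits how cheaply any estimator can capture a fraction $\eta$ of the gain.

**Proposition 1. (Lower bound for all estimators)**
*Let $\eta\in(0,1/2]$. There is a library and a finite family of distributions, all with the same known feature law and with $G=2^{-15}\psi(\eta K)$, such that every estimator satisfies*
$$\mathbb ER(\hat\tau)\ \ge\ R_{\rm sel}-\eta G+2^{-10}\frac{\log K}{N}+2^{-16}\,\eta\,\psi(\eta K)$$
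*on some member of the family.*

**Proposition 2. (Upper bounds)**
*The following hold for every library and distribution.*

*(a) For $\eta\in(0,1/8]$, Algorithm 1 satisfies*
$$\mathbb ER(\hat\tau)\le R_{\rm sel}-\eta G+C\,\frac{\log K+\eta^2K}{N}.$$
*If $\eta\le(8K)^{-1/2}$, its output is a signed ensemble.*

*(b) For $\eta\in(0,1/2]$, there is a signed ensemble, computed using $\Sigma$, that satisfies*
$$\mathbb ER(\hat\tau)\le R_{\rm sel}-\eta G+C\Big(\frac{\log K}{N}+\eta\,\psi(\eta K)\Big).$$

Part (a) matches Proposition 1 when $\eta K\le\sqrt N$, and part (b) always matches it. Balancing the two terms of the remainder gives the threshold.

**Corollary 3. (Threshold for beating the oracle)**
*Let $\gamma=\psi(\sqrt{K\log K})$.*

*(a) There is a library and a family of distributions with $G\ge c\gamma$ such that every estimator loses to the oracle on some member, even if it knows the feature law.*

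*(b) Suppose that $K\log K\le N$ or that $\Sigma$ is known. Then one estimator beats the oracle whenever $G\ge C\gamma$, and always has expected risk at most $R_{\rm sel}+C\log K/N$.*

*(c) Without either condition, a signed ensemble beats the oracle whenever $G\ge C\sqrt K\log K/N$.*

**Proposition 4. (Lower bound for nonnegative weights)**
*Let $\rho=\min\{K/N,\sqrt{\log K/N}\}$. There is a library and a finite family of distributions, all with the same known feature law and with $G\ge c\rho/\log K$, such that every nonnegative ensemble satisfies*
$$\mathbb ER(\hat\tau)\ge R_{\rm sel}+2^{-11}\frac{\log K}{N}$$
*on some member of the family.*

The proofs are in the appendix. We add four remarks.

- **The separation is polynomial.** Take $p=1/2$ and $K\asymp\sqrt n$. Up to logarithms, nonnegative ensembles need $G\gtrsim n^{-1/2}$ to guarantee a win, while signed ensembles need only $G\gtrsim n^{-3/4}$. This holds even though $G$ is defined by nonnegative weights.
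- **Removing the sum-to-one constraint does not close the gap.** Proposition 4 covers causal stacking with or without that constraint, as well as R-stacking and Q-aggregation. For fixed $p$, Theorem A of Lecué (2013) applied to bounded pseudo-outcomes shows that causal stacking has expected risk at most $R_{\rm cvx}+C_p\rho$. Proposition 4 is therefore tight up to a factor of order $\log K$.
- **For large libraries, Han and Wu's rate cannot be improved.** Their proof compares stacking with $R_{\rm cvx}$, so for fixed $p$ it gives a win once $G\gtrsim\sqrt{\log K/n}$. If $K\ge N^{1+\varepsilon}$ for a fixed $\varepsilon>0$, then $\gamma$ has this same order.
- **The design matters.** Han and Wu's bound is stated without $p$. The proof of Corollary 3(a) gives a loss of order $\log K/N$, so their constant must deteriorate as $p\to0$.

## 6 Discussion

An ensemble can beat its best member with far fewer observations than it needs to learn the best weights. In the worst case, almost all of this saving is lost if the weights must be nonnegative. These conclusions concern expected risk, and we have not optimized the constants or run simulations. They do not predict which method wins on a library of nine models.

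Three logarithmic gaps remain. For nonnegative ensembles and fixed $p$, the threshold lies between $\rho/\log K$ and $\rho$. When $\Sigma$ is unknown, the threshold for signed ensembles is determined only up to $\sqrt{\log K}$. When $\Sigma$ is unknown and $N/\log N\ll K\le N^{1+o(1)}$, the same gap remains for unrestricted estimators.

## A Proofs

### A.1 A construction for both lower bounds

Let $K_0=\lfloor K/4\rfloor$, so that $K_0\ge\max\{16,K/8,\sqrt K\}$. Fix positive integers $s,B$ with $sB\le K_0$. The features are independent uniform signs $u_1,\dots,u_{K_0}$ and $x_{jl}$, for $j\le s$ and $l\le B$. Write $x_j=(x_{j1},\dots,x_{jB})$ for the $j$th block, and set
$$\tau=\alpha u_J+\sum_{j=1}^s\theta_j^\top x_j,\qquad \alpha^2=2^{-8}\,\frac{\log K}{N}.$$
Under the prior, $J$ is uniform on $\{1,\dots,K_0\}$ and $J,\theta_1,\dots,\theta_s$ are independent. We will always have $\|\theta\|_1\le1/8$, and hence $|\tau|\le1/4$.

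Suppose $p\le1/2$. Take $Y_0=1/2$ and $Y_1\mid X\sim\text{Bernoulli}(1/2+\tau(X))$. (If $p>1/2$, take $Y_1=1/2$ and $Y_0\mid X\sim\text{Bernoulli}(1/2-\tau(X))$, and exchange the arms below.) Only treated units are informative. Their number $n_1$ has mean $np\le2N$, and
$$\mathbb Ee^{tn_1}\le e^{np(e^t-1)}\le e^{4Nt}\qquad(0\le t\le1). \tag{2}$$

Both libraries contain all $\alpha u_i$, all $2\alpha u_i$ and all $x_{jl}$. For Proposition 1 we add all $-x_{jl}$. For Proposition 4 we add the zero function instead. Repeating members brings the size to $K$. In both cases $\alpha u_J$ is a best candidate, so $R_{\rm sel}=\|\theta\|^2$.

Given an estimator, let $v_i=\langle\hat\tau,u_i\rangle$ and $z_{jl}=\langle\hat\tau,x_{jl}\rangle$, with inner products in $L^2(\mathbb P_X)$. By Bessel's inequality,
$$R(\hat\tau)\ge\|v-\alpha e_J\|^2+\sum_j\|z_j-\theta_j\|^2 .$$

To bound the first term, condition on $\theta$. The Kullback–Leibler divergence from the data law to the law with $\alpha=0$ is at most $np\,\alpha^2/(3/16)\le(\log K_0)/12$. By Fano's inequality, every guess of $J$ errs with probability at least $1-\frac1{12}-\frac14>\frac12$. If $\alpha e_J$ is not the unique nearest point to $v$ among the $\alpha e_i$, then $\|v-\alpha e_J\|^2\ge\alpha^2/2$. The first term therefore has mean at least $\alpha^2/4$.

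Let $\bar\theta_j$ be the posterior mean of $\theta_j$ given the data, $J$ and the other blocks of $\theta$. Expanding the second term and averaging over the prior gives
$$\mathbb E[R(\hat\tau)-R_{\rm sel}]\ \ge\ 2^{-10}\frac{\log K}{N}-\sum_{j=1}^s\mathbb E\big[2z_j^\top\bar\theta_j-\|z_j\|^2\big]. \tag{3}$$

### A.2 Proof of Proposition 1

Let $\theta_j$ be uniform on $\{\pm ae_1,\dots,\pm ae_B\}$, where $sa\le1/8$. Then $\tau$ is a convex combination of the library. Indeed, put weight $1/2$ on $2\alpha u_J$ and weight $a$ on one signed coordinate per block, and split the rest equally between $\pm x_{11}$. Hence $G=sa^2$. Each summand in (3) is at most $\mathbb E\|\bar\theta_j\|^2$.

*The posterior mean.* Condition on the assignments, on $J$ and on all blocks of $\theta$ except $\theta_j$. Let $\tau_0=\tau-\theta_j^\top x_j$, and let $\mathbb E_0$ refer to the data law with effect $\tau_0$. For a treated unit put
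$$S_i=2Y_i-1,\qquad \epsilon_i=\frac{2S_i}{1+2S_i\tau_0(X_i)}.$$
The likelihood ratio of $\theta_j=\vartheta$ against $\theta_j=0$ is $L_\vartheta=\prod_i(1+\epsilon_i\vartheta^\top x_j(X_i))$, where the product is over treated units.

We have $|\epsilon_i|\le4$ and $\mathbb E_0[\epsilon_i\mid X_i]=0$. Also $\mathbb E_0[\epsilon_i^2\mid X_i]=4/(1-4\tau_0^2)$, which does not depend on $x_j$. Therefore
$$\mathbb E_0[L_\vartheta L_{\vartheta'}]=(1+\omega\,\vartheta^\top\vartheta')^{n_1},\qquad \omega=\mathbb E_0\epsilon_i^2\le6.$$
For $\vartheta=ae_l$ it follows that
$$\mathbb E_0(L_\vartheta-L_{-\vartheta})^2=2(1+\omega a^2)^{n_1}-2(1-\omega a^2)^{n_1}\le4\sinh(6a^2n_1).$$

Since $16a^2\le1/4$, we also have $L_\vartheta L_{-\vartheta}\ge(1-16a^2)^{n_1}\ge e^{-22a^2n_1}$. By the arithmetic–geometric mean inequality, the prior average $\bar L$ of the $L_\vartheta$ is at least $e^{-11a^2n_1}$. The $l$th coordinate of $\bar\theta_j$ is $a(L_{ae_l}-L_{-ae_l})/(2B\bar L)$. Thus, conditionally,
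$$\mathbb E\|\bar\theta_j\|^2=\mathbb E_0\big[\bar L\,\|\bar\theta_j\|^2\big]\le\frac{a^2}{B}e^{11a^2n_1}\sinh(6a^2n_1)\le\frac{a^2}{2B}\big(e^{17a^2n_1}-1\big).$$
By (2), the unconditional mean is at most $\eta a^2/2$ provided that
$$68Na^2\le\log(1+\eta B). \tag{4}$$
In that case the right side of (3) is at least $2^{-10}\log K/N-\eta G/2$. This is the claimed bound once $G=2^{-15}\psi(\eta K)$.

*The parameters.* Write $\psi=\psi(\eta K)$, and note that $\psi\le2$. Choose
$$s=\min\{K_0,\lceil1/\psi\rceil\},\qquad B=\lfloor K_0/s\rfloor,\qquad a^2=2^{-15}\psi/s.$$
Then $G=2^{-15}\psi$. Since $s\le3/\psi$, we have $sa\le1/8$. We claim that
$$s\log(1+\eta K/s)\ge N\psi/16. \tag{5}$$

If $s=K_0$, the left side is at least $(K/8)\log(1+\eta)\ge\eta K/16\ge N\psi/16$. Otherwise $s\ge1/\psi$. With $y=\eta K/\sqrt N$,
$$\eta K\psi=y\sqrt{\log(1+y^2)}\ge\frac{y^2}{\sqrt{1+y^2}}\ge\sqrt{1+y^2}-1.$$
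The left side of (5) increases in $s$, so it is at least $\psi^{-1}\log(1+\eta K\psi)\ge N\psi/2$. This proves (5).

Finally, $B\ge K/(16s)$. Concavity and (5) give
$$\log(1+\eta B)\ge\tfrac1{16}\log(1+\eta K/s)\ge\frac{N\psi}{256s}=128Na^2,$$
which implies (4). ∎

### A.3 Proof of Proposition 2(a)

We use the following standard bound (Juditsky, Rigollet and Tsybakov, 2008). If $e^{-\beta\ell}$ is concave in the prediction, the progressive mixture with learning rate $\beta$ has expected loss within $\log K/(\beta(m+1))$ of its best component.

Our residuals lie in $[-3,3]$, so $\beta=1/18$ is valid. Moreover, $\mathbb E\ell_i(g)$ equals $qR(g)$ plus a constant. Each progressive mixture in Algorithm 1 therefore has expected risk within $18\log K/(qm)$ of its best component.

*Two facts about $M$.* Let $A=m\hat\Sigma+KI$, so that $M=mA^{-1}$. Let $\varphi$ be an independent copy of $\phi(X)$, and put $A_+=A+\varphi\varphi^\top$. By the Sherman–Morrison formula, $A^{-1}\varphi=(1+h)A_+^{-1}\varphi$ with $h=\varphi^\top A^{-1}\varphi\in[0,1]$. The $m+1$ vectors in $A_+$ are exchangeable, so
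$$\mathbb E[M\Sigma M]\preceq4m^2\,\mathbb E[A_+^{-1}\varphi\varphi^\top A_+^{-1}]=\frac{4m^2}{m+1}\mathbb E[A_+^{-1}(A_+-KI)A_+^{-1}]\preceq4\,\mathbb EM, \tag{6}$$
$$\mathbb E\operatorname{tr}(M\Sigma)\le2m\,\mathbb E[\varphi^\top A_+^{-1}\varphi]\le2K. \tag{7}$$

*The two steps.* Condition on fold 1. Put $b=\mathbb E[(\tau-\hat f)(X)\phi(X)]$ and $\delta=w^*-\hat w$. For every vector $v$,
$$R(\hat f+f_v)=R(\hat f)-2b^\top v+v^\top\Sigma v. \tag{8}$$

By (1), $\hat b$ has mean $b$ and covariance at most $3\Sigma/(qm)$. It is independent of $M$. Equations (6)–(8) give
$$\mathbb ER(g_0)\le R(\hat f)-(4\eta-16\eta^2)\,\mathbb E[b^\top Mb]+\frac{96\eta^2K}{qm},$$
and $4\eta-16\eta^2\ge2\eta$ because $\eta\le1/8$.

Truncation does not increase risk. Using (6), $M\preceq I/\lambda$ and $\|e_k-\hat w\|^2\le2$, we get
$$\sum_kw_k^*\,\mathbb ER(g_k)\le R(\hat f)-4\eta\lambda\,\mathbb E[b^\top M\delta]+32\eta^2\lambda.$$
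The best $g_k$ is at least as good as this average. By convexity of $R$,
$$\mathbb ER(\hat\tau)\le R(\hat f)-\eta\,\mathbb E[b^\top Mb+2\lambda b^\top M\delta]+\frac{9\log K+52\eta^2K}{qm}.$$

*The combined gain.* Since $\lambda M=I-M\hat\Sigma$, completing the square gives
$$b^\top Mb+2\lambda b^\top M\delta\ \ge\ 2b^\top\delta-\delta^\top\hat\Sigma M\hat\Sigma\delta\ \ge\ 2b^\top\delta-\delta^\top\hat\Sigma\delta.$$
By (8), the right side has mean $R(\hat f)-R_{\rm cvx}$. Averaging over fold 1 yields
$$\mathbb ER(\hat\tau)\le R_{\rm sel}-\eta G+\frac{27\log K+52\eta^2K}{qm},$$
and $qm\ge N/8$.

For the last claim, note that $|2\eta\lambda f_{M(e_k-\hat w)}|\le2\eta\sqrt{2K}$. This is at most 1 when $\eta\le(8K)^{-1/2}$, so no truncation occurs. ∎

### A.4 Proof of Proposition 2(b)

Using $\Sigma$, choose an orthonormal basis of the span of the library in $L^2(\mathbb P_X)$, and identify this span with $\mathbb R^d$, where $d\le K$. In this subsection, $\theta$ is the projection of $\tau$ onto the span. On the span, $R(f)$ equals $\|f-\theta\|^2$ plus a constant. We first solve a Gaussian problem and then return to the experiment.

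*Step 1: a Gaussian observation.* Suppose we see $y\sim\mathcal N(\theta,\sigma^2I)$ with $\sigma^2=2/N$. Adding and subtracting an independent $\mathcal N(0,\sigma^2I)$ vector gives independent $y_1,y_2\sim\mathcal N(\theta,\kappa I)$, where $\kappa=4/N$.

Let $\hat f$ average the $f_k$ with weights proportional to $\exp(-\|y_1-f_k\|^2/(4\kappa))$. Dalalyan and Tsybakov (2008) show that $\mathbb ER(\hat f)\le R_{\rm sel}+4\kappa\log K$.

For $\mu\ge0$, let $\Pi$ be the projection onto $\mathcal P=\{x:\max_k|\langle x,f_k\rangle|\le\mu\}$, and put $Q(x)=x-\Pi(x)$. This is the lasso fit with penalty $\mu$. Our estimator is
$$\tilde f=\hat f+\eta\,Q(y_2-\hat f).$$

Condition on $y_1$, and put
$$r=\theta-\hat f,\quad \xi=y_2-\theta,\quad h=f_{w^*}-\hat f,\quad D=Q(r+\xi)-Q(\xi),\quad V=\mathbb E\|Q(\xi)\|^2.$$
By symmetry, $\mathbb EQ(\xi)=\mathbb E\Pi(\xi)=0$. Since $|\langle h,x\rangle|\le2\mu$ on $\mathcal P$, we have $\mathbb E\langle h,D\rangle\ge\langle h,r\rangle-2\mu$. The residual of a convex projection is firmly nonexpansive, so $\langle r,D\rangle\ge\|D\|^2$. Therefore
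$$\Gamma:=\mathbb E\langle r,Q(r+\xi)\rangle\ge\mathbb E\|D\|^2\ge2\,\mathbb E\langle h,D\rangle-\|h\|^2\ge R(\hat f)-R_{\rm cvx}-4\mu.$$

Also $\mathbb E\|Q(r+\xi)\|^2\le2\Gamma+2V$. Since $\Gamma\ge0$ and $\eta\le1/2$, we obtain $\mathbb ER(\tilde f)\le R(\hat f)-\eta\Gamma+2\eta^2V$. Averaging over $y_1$ gives
$$\mathbb ER(\tilde f)\le R_{\rm sel}-\eta G+4\kappa\log K+4\eta\mu+2\eta^2V. \tag{9}$$

Let $t=\eta K/\sqrt N$. If $t\le1$, take $\mu=0$, so that $V\le\kappa K$.

If $t>1$, take $\mu^2=2\kappa\log(1+t)$. By Šidák (1967), the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $\|f_k\|\le1$,
$$\mathbb P(\xi\in\mathcal P)\ge(1-e^{-\mu^2/(2\kappa)})^K=(1+1/t)^{-K}.$$
By Talagrand (1996), the squared 2-Wasserstein distance of any law from $\mathcal N(0,\kappa I)$ is at most $2\kappa$ times its relative entropy. Applying this to the law of $\xi$ conditioned on $\mathcal P$ gives
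$$V=\mathbb E\operatorname{dist}(\xi,\mathcal P)^2\le2\kappa\log\frac1{\mathbb P(\xi\in\mathcal P)}\le\frac{2\kappa K}{t}.$$

In both cases the last two terms of (9) are at most $C\eta\psi(\eta K)$. By Jensen's inequality, (9) also holds for $F(y)=\mathbb E[\tilde f\mid y]$. This is a known function of $y$ with at most linear growth.

*Step 2: back to the experiment.* Let $\zeta_i\in\mathbb R^d$ be $U_i$ times the vector of basis functions evaluated at $X_i$. Put $\nu=n/2$. By (1),
$$\mathbb E\zeta_i=\theta,\qquad H:=\mathbb E[\zeta_i\zeta_i^\top]/\nu\preceq\sigma^2I.$$
Draw $T\sim\text{Poisson}(\nu)$ independently, and suppose for now that $T$ units are available. Let $\bar F$ be the convolution of $F$ with $\mathcal N(0,\sigma^2I)$. Define
$$\hat F=\Big[\prod_{i\le T}\big(1+\nu^{-1}\partial_{\zeta_i}\big)\bar F\Big](0),$$
where $\partial_\zeta$ is the derivative in direction $\zeta$. We claim that $\mathbb E\|\hat F-\theta\|^2\le\mathbb E\|F(y)-\theta\|^2$.

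The map $F\mapsto\hat F$ is linear and fixes constants. It therefore suffices to show that $\mathbb E\hat F^2\le\mathbb EF(y)^2$ for scalar $F$. For $F_u(y)=\exp(u^\top y-\sigma^2\|u\|^2/2)$ we have $\hat F_u=\prod_{i\le T}(1+u^\top\zeta_i/\nu)$. The Poisson generating function gives
$$\mathbb E[F_u(y)F_v(y)]-\mathbb E[\hat F_u\hat F_v]=e^{(u+v)^\top\theta}\,e^{u^\top Hv}\,\big(e^{u^\top(\sigma^2I-H)v}-1\big).$$
By the Schur product theorem, this kernel in $(u,v)$ is positive semidefinite. The inequality thus holds for finite linear combinations of the $F_u$.

Such combinations are dense in $L^2$ of the measure $\mathcal N(0,\sigma^2I)+\mathcal N(\theta,\sigma^2I)$, by uniqueness of Laplace transforms. Each derivative of $\bar F$ at zero is an inner product of $F$ with a polynomial under $\mathcal N(0,\sigma^2I)$. Along an approximating sequence, $\hat F$ therefore converges pointwise, and Fatou's lemma proves the claim.

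Finally, output $\hat F$ if $T\le n$, and $f_1$ otherwise. Both are signed ensembles. By Chebyshev's inequality $\mathbb P(T>n)\le2/n$, and $R(f_1)\le4$. The substitution adds at most $8/n$ to the expected risk. ∎

### A.5 Proof of Corollary 3

Put $x=K\log K/N$ and $\eta_*=\log K/(N\gamma)$. The quantity $N^2\gamma^2=N\log(1+K\log K/N)$ increases in $N$, so it is at least $\log^2K$. Hence $\eta_*\le1$. Moreover,
$$\frac{\eta_*^2K^2}{N}=\frac{x^2}{\log(1+x)}\in[x,\ x(1+x)],$$
so $\gamma\le\psi(\eta_*K)\le\sqrt2\,\gamma$. Take $\eta=\eta_*/8$. By concavity of the logarithm,
$$\gamma/8\le\psi(\eta K)\le\sqrt2\,\gamma,\qquad \eta\gamma=\frac{\log K}{8N}.$$

For (a), the family in Proposition 1 has $G\ge2^{-18}\gamma$ and $\eta G\le2^{-17}\log K/N$. Every estimator therefore loses by at least $2^{-11}\log K/N$ on some member.

For (b), the remainder in Proposition 2(b) is at most $C\log K/N=8C\eta\gamma$, which gives both claims when $\Sigma$ is known. If $x\le1$, then $\eta K\le\sqrt N$, and the remainder in Proposition 2(a) has the same order.

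For (c), apply Proposition 2(a) with $\eta=(8K)^{-1/2}$. ∎

### A.6 Proof of Proposition 4

In the construction of Section A.1, take
$$B=3,\qquad a^2=\frac{2^{-16}}{N\log K},\qquad s=\Big\lfloor\min\Big\{\frac{K_0}{3},\frac1{24a}\Big\}\Big\rfloor.$$
Let $\theta_j$ equal $+a$ in one uniformly chosen coordinate $I_j$ and $-a$ in the other two. Then $\|\theta\|_1=3sa\le1/8$ and $R_{\rm sel}=3sa^2$.

Nonnegative combinations of this library have nonnegative coefficients on every $x_{jl}$, so their risk is at least $2sa^2$. The convex combination $\alpha u_J+a\sum_jx_{jI_j}$ attains this value. Hence
$$G=sa^2\ge\tfrac12\min\{K_0a^2/3,\ a/24\}\ge c\rho/\log K.$$

Fix a block $j$, and condition on $J$ and the other blocks of $\theta$. Let $\pi_l$ be the posterior probability that $I_j=l$, so that $\bar\theta_{jl}=a(2\pi_l-1)$. Because $z_j\ge0$,
$$2z_j^\top\bar\theta_j-\|z_j\|^2\le\sum_l(\bar\theta_{jl})_+^2\le a^2\,\mathbf 1\{\max_l\pi_l>1/2\}. \tag{10}$$
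On the last event, $\pi_l>2\pi_{l'}$ for one of the six ordered pairs $(l,l')$.

Fix such a pair and any true value of $I_j$. Then $\log(\pi_l/\pi_{l'})$ is a sum of $n_1$ independent copies of the log likelihood ratio $W$ of one treated unit. The three possible conditional outcome laws have probabilities in $[1/4,3/4]$, and these differ by at most $4a$. Thus $|W|\le16a$.

The mean of $W$ is nonpositive when $I_j=l'$, so it is at most $2\cdot4a\cdot16a=128a^2$ under the true value. Hoeffding's lemma gives $\mathbb Ee^{tW}\le e^{256a^2t^2}$ for $t\ge1$. Take $t=4\log K$, for which $256a^2t^2=\log K/(16N)\le1$. By Markov's inequality and (2),
$$\mathbb P(\pi_l>2\pi_{l'})\le2^{-t}K^{1/4}\le K^{-2}.$$

By (10), the sum in (3) is at most $6sa^2K^{-2}\le a^2\le2^{-11}\log K/N$. The prior average of $\mathbb ER(\hat\tau)-R_{\rm sel}$ is therefore at least $2^{-11}\log K/N$, and some member of the family attains at least this value. ∎
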